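# On the update orders and penalties for which the direct extension of ADMM converges globally and linearly

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the directly extended alternating direction method of multipliers (ADMM), with unit step-length, for separable convex models with $m\ge 3$ blocks whose coefficient matrices have full column rank. We determine all the ways in which global linear convergence can depend on the update order and on a penalty ranging over a compact interval. Prescribe an arbitrary closed set of penalties for each of the $m!$ orders. We construct a smooth, strongly convex model on which each order fails to converge at its prescribed penalties and converges globally and linearly at all the others. If some, but not all, of the functions are required to be quadratic, exactly one restriction appears: a quadratic block may be moved between the two ends of the order. Quadratic models are classified as well. In contrast, at a solution where the subproblem maps are differentiable, the local spectrum is invariant under rotation and reversal of the order. For three blocks, all six orders then have the same local rate.

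**Keywords:** alternating direction method of multipliers; separable convex optimization; update order; penalty parameter; linear convergence

## 1 Introduction

A convergence theorem for the direct extension of ADMM normally fixes an update order and a range of penalties, while a user is free to choose both. The purpose of this paper is to determine what convergence for one choice implies about another choice on the same model.

We consider

$$\min\ \sum_{i=1}^m\theta_i(x_i)\qquad\text{s.t.}\quad \sum_{i=1}^mA_ix_i=b, \tag{1}$$

where $A_i\in\mathbb R^{l\times n_i}$, $b\in\mathbb R^l$, and the $\theta_i$ are closed proper convex functions. With $A=(A_1,\dots,A_m)$ and a penalty $\beta>0$, the augmented Lagrangian is

$$\mathcal L_\beta(x,\lambda)=\sum_{i=1}^m\theta_i(x_i)-\langle\lambda,Ax-b\rangle+\frac\beta2\|Ax-b\|^2. \tag{2}$$

An *order* is a permutation $\sigma=(\sigma_1,\dots,\sigma_m)$ of the blocks. The direct extension of ADMM in this order is

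$$x_i^{k+1}=\arg\min_{x_i}\mathcal L_\beta(x,\lambda^k),\qquad i=\sigma_1,\dots,\sigma_m, \tag{3a}$$

$$\lambda^{k+1}=\lambda^k-\alpha\beta(Ax^{k+1}-b), \tag{3b}$$

where the other blocks in (3a) are held at their latest values, and $\alpha$ is the step-length.

For $m=2$ this is the classical method [2, 3]. Chen *et al.* [4] showed that it can diverge for $m=3$, and Xu and Wang [5] recently gave a nonconvergent example with $A_3=I$. For small penalties, convergence holds if all the functions are strongly convex [6], if one of three is [7, 8], or if $m-2$ of them are [9]. Lin *et al.* [10] allow every penalty when the last of three blocks has the identity matrix and a very well conditioned objective. The proofs in [7–10] assign the special blocks to particular positions.

Sun, Wang and Deng [1] replaced strong convexity of $\theta_3$ by sub-strong monotonicity. They analyzed the sequence of updates

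$$x_1\ \to\ x_2\ \to\ \lambda\ \to\ x_3, \tag{4}$$

which they presented as a cyclic rewriting of the order $(1,2,3)$. After the iterates of $x_3$ are renumbered, however, (4) is the order $(3,1,2)$. Passing between the two schemes exchanges the multiplier update with a minimization, and these steps do not commute. This raises the question of whether the schemes are equivalent in any sense.

We show that they are equivalent locally. Wherever the subproblem maps are differentiable, rotating or reversing the order preserves the characteristic polynomial of the iteration at a solution (Theorem 3.1). On quadratic models, it also preserves global error estimates with a factor in $[2/3,1)$, up to a constant depending only on $m$ (Theorem 3.2). A quadratic block can be moved between the ends of the order whatever the other functions are (Theorem 3.3).

Our main result, Theorem 3.4, says that for $\alpha=1$ and penalties in a compact interval there are no further relations for global linear convergence. In particular, on smooth, strongly convex models the sets of bad penalties of the $m!$ orders are arbitrary and independent closed sets. For example, the order $(1,2,3)$ may fail on exactly a Cantor set of penalties in the interval, the scheme (4) at exactly one other penalty, and the remaining four orders nowhere in it.

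The closest results known to us concern two blocks. Yan and Yin [11] proved that the two orders are equivalent when one function is quadratic; see also Bauschke and Moursi [12]. Theorem 3.3 extends their idea. For linear systems, a spectral link between randomly permuted ADMM and coordinate descent appears in [13]. The diagonal similarity in Lemma 3.1 is a device from Young's theory of relaxation [14]. Section 4 uses harmonic balance [15] and the cone argument of invariant manifold theory [16]. Rotating orbits were used as counterexamples for the heavy-ball method in [17].

Section 2 fixes the notation. Section 3 proves the invariance results and states the classification. Section 4 constructs the examples that complete its proof.

## 2 Preliminaries

The following assumption is in force throughout.

**Assumption 2.1** Every $A_i$ has full column rank. Except in Theorem 3.1, $\alpha=1$.

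Put $P_i=(\partial\theta_i+\beta A_i^TA_i)^{-1}$ and $P=(P_1,\dots,P_m)$. The map $P_i$ is the gradient of the conjugate of the strongly convex function $\theta_i+\frac\beta2\|A_i\cdot\|^2$. It is therefore Lipschitz, uniformly for $\beta$ in a compact subset of $(0,\infty)$. We call $\theta_i$ *quadratic* if it is a convex polynomial of degree at most two, possibly restricted to an affine subspace. In that case $P_i$ is affine.

Write $G=A^TA=D+L_\sigma+U_\sigma$. Here $D$ is block diagonal, $L_\sigma$ contains the blocks $G_{ij}$ with $j$ updated before $i$, and $U_\sigma=L_\sigma^T$. One step of (3a)–(3b) is

$$x^+=P\big(A^T\lambda+\beta A^Tb-\beta L_\sigma x^+-\beta U_\sigma x\big),\qquad \lambda^+=\lambda-\alpha\beta(Ax^+-b). \tag{5}$$

This defines a Lipschitz map $T_{\sigma,\beta}$ of $w=(x,\lambda)$. Its fixed points are the Karush–Kuhn–Tucker (KKT) points, that is, the solutions of $A_i^T\lambda\in\partial\theta_i(x_i)$, $Ax=b$.

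A map $T$ is called *linearly convergent* if there are $w^*$, $C$ and $\rho<1$ such that

$$\|T^kw-w^*\|\le C\rho^k\|w-w^*\|\qquad\text{for all }w\text{ and all }k\ge0. \tag{6}$$

Thus the term always refers to global convergence. We apply it to the pair $(\sigma,\beta)$ when $T=T_{\sigma,\beta}$. A matrix is *stable* if its spectral radius is less than one.

Let $Q\subseteq\{1,\dots,m\}$. Two orders are *$Q$-equivalent* if one is obtained from the other by repeatedly moving a block in $Q$ from one end of the order to the other end. They are *dihedrally equivalent* if one is obtained from the other by rotations and reversal. For $m\ge3$ there are $(m-1)!/2$ dihedral classes, so for $m=3$ there is only one.

We shall use two operations on models. Multiplying the objective, the penalty and the multiplier by one positive number leaves the primal iterates unchanged. The *direct sum* of several $m$-block models is formed by joining their $i$th blocks for each $i$, adding their objectives, and imposing all their constraints. The method acts on the summands independently.

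## 3 Convergence

### 3.1 Local linear convergence

**Lemma 3.1** *Let $Z_\sigma=X+aL_\sigma+cU_\sigma$, where $X$ is block diagonal and $a,c$ are nonzero scalars.*

(i) *If $\sigma'$ is obtained by moving a final segment of $\sigma$ to the front, then $Z_{\sigma'}=WZ_\sigma W^{-1}$, where $W$ multiplies the moved blocks by $c/a$ and fixes the others.*

(ii) *If $\sigma'$ is the reversal of $\sigma$ and $X=X^T$, then $Z_{\sigma'}=Z_\sigma^T$.*

*Proof* In (i), let $j$ be a moved block and $i$ an unmoved one. The entry $cG_{ij}$ becomes $aG_{ij}$, and $aG_{ji}$ becomes $cG_{ji}$. No other entry changes. This is the effect of conjugation by $W$. In (ii), $L_\sigma$ and $U_\sigma$ are exchanged. □

We call a KKT point $w^*$ *regular* if each $P_i$ is differentiable at $p_i^*=A_i^T\lambda^*+\beta A_i^TA_ix_i^*$. This condition does not involve the order.

**Theorem 3.1** *Let $\alpha,\beta>0$, and let $w^*$ be a regular KKT point. The Jacobians $M_\sigma$ of $T_{\sigma,\beta}$ at $w^*$ have the same characteristic polynomial for dihedrally equivalent orders. If (6) holds for $w$ near $w^*$ in one of these orders, then it holds near $w^*$ in all of them, with any factor in $(\rho,1)$.*

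*Proof* The derivative $K$ of $P$ at $p^*$ is block diagonal. It is symmetric, since it is the derivative of a gradient. By (5),

$$\begin{pmatrix}I+\beta KL_\sigma&0\\ \alpha\beta A&I\end{pmatrix}M_\sigma=\begin{pmatrix}-\beta KU_\sigma&KA^T\\0&I\end{pmatrix}.$$

The first matrix has determinant one. With $t=\alpha z/(z-1)$, a Schur complement gives

$$\det(zI-M_\sigma)=(z-1)^l\det(zI+\beta KZ_\sigma),\qquad Z_\sigma=tD+(z+t)L_\sigma+(1+t)U_\sigma. \tag{7}$$

Lemma 3.1 applies for all but finitely many $z$. Since $W$ commutes with $K$, a rotation preserves (7). So does reversal, because

$$\det(zI+\beta KZ_\sigma^T)=\det(zI+\beta Z_\sigma K)=\det(zI+\beta KZ_\sigma).$$

A local estimate (6) gives $\|M_\sigma^k\|\le C\rho^k$ by differentiation, so the common spectral radius is at most $\rho$. For $\rho'\in(\rho,1)$, each of the Jacobians has norm less than $\rho'$ in a suitable norm. The corresponding iteration then reduces the distance to $w^*$ by the factor $\rho'$ near $w^*$. □

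**Remark 3.1** For the $\ell_1$ norm or the nuclear norm with $A_i=I$, the required differentiability holds when no entry (in modulus), respectively no singular value, of $p_i^*$ equals the shrinkage threshold.

Regularity is also generic. Fix $\beta$ and replace $\theta_i$ by $\theta_i-\langle c_i,\cdot\rangle$. The data $(c,b)$ that admit a nonregular KKT point have the form

$$c=p-\beta DP(p)-A^T\lambda,\qquad b=AP(p),$$

with $P$ not differentiable at $p$. By Rademacher's theorem, they lie in the image of a null set under a Lipschitz map between spaces of equal dimension. They therefore form a null set.

### 3.2 Global linear convergence

Equal spectra do not by themselves give comparable iteration counts. For quadratic models we obtain a comparison that is independent of the data and the dimensions.

**Theorem 3.2** *Let all $\theta_i$ be quadratic, and use the norm given by $\|w\|^2=\beta\sum_i\|A_ix_i\|^2+\|\lambda\|^2/\beta$. Suppose that $T_{\sigma,\beta}$ satisfies (6) with constants $C$ and $\rho\in[2/3,1)$. Then every dihedrally equivalent order satisfies (6) with constants $C_mC$ and $\rho$, where $C_m$ depends only on $m$.*

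*Proof* Scale to $\beta=1$ and translate $w^*$ to the origin. Use the variables $(u_1,\dots,u_m,\lambda)$, where $u_i=A_ix_i$, in the space $\mathcal X=\prod_i\operatorname{range}A_i\times\mathbb R^l$. If $K_i$ is the linear part of $P_i$, then $\Pi_i=A_iK_iA_i^T$ is symmetric and $0\preceq\Pi_i\preceq I$. The step (5) reads $Ew^+=E'w$, where

$$\mathcal E_\sigma(q):=E-qE'=I+JN_\sigma(q),\qquad J=\operatorname{diag}(\Pi_1,\dots,\Pi_m,I). \tag{8}$$

The blocks of $N_\sigma(q)$ are multiples of $I$. For $i,j\le m$, the multiple is $1$ if $j$ precedes $i$, is $q$ if $j$ follows $i$, and is $0$ if $j=i$. Every block of the last column is $-qI$, and the other blocks of the last row are $I$.

On $\mathcal X$ we have $\mathcal E_\sigma^{-1}=\sum_{k\ge0}q^kM_\sigma^kE^{-1}$. After reordering, $E$ is block triangular with identity diagonal, so $\|E^{\pm1}\|$ is bounded in terms of $m$. It therefore suffices to compare the numbers $|\mathcal E_\sigma^{-1}|$, where

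$$\Big|\sum_kX_kq^k\Big|:=\sup_k\rho^{-k}\|X_k\|.$$

Multiplication by a formal Laurent series $\sum Y_kq^k$ increases this quantity by at most the factor $\sum\rho^{-k}\|Y_k\|$. Put $d=1-q$ and $\kappa=1-d^2$. The factor is bounded uniformly in $\rho\in[2/3,1)$ for $q^{\pm1}$ and for $1/\kappa=\sum_{k\ge-1}2^{-k-2}q^k$.

Suppose that $\sigma'$ moves the last block, say $m$, to the front. Define two maps, each fixing the other components, by

$$Y:(u_m,\lambda)\mapsto(\kappa u_m,\lambda+du_m),\qquad Y':(u_m,\lambda)\mapsto(\kappa u_m-qd\,\Pi_m\lambda,\lambda).$$

The identities $\kappa-qd=q$ and $\kappa+d^2=1$ give $\mathcal E_{\sigma'}Y=Y'\mathcal E_\sigma$, row by row. Hence $\mathcal E_{\sigma'}^{-1}=Y\mathcal E_\sigma^{-1}Y'^{-1}$, and the only denominator in $Y'^{-1}$ is $\kappa$. This proves the bound for one rotation.

If $\sigma'$ is the reversal, then $N_{\sigma'}=VN_\sigma^TV^{-1}$ with $V=\operatorname{diag}(I,\dots,I,-q^{-1}I)$. Since $V$ commutes with $J$,

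$$\mathcal E_{\sigma'}^{-1}=V\big[I-(\mathcal E_\sigma^{-1}J)^TN_\sigma^T\big]V^{-1}.$$

As $J$ maps into $\mathcal X$ and $C\ge1$, the bound follows again. At most $m$ of these operations are needed. □

**Theorem 3.3** *Let $\theta_m$ be quadratic, and let the other functions be arbitrary. For every $\beta>0$, the order $(1,\dots,m)$ is linearly convergent if and only if the order $(m,1,\dots,m-1)$ is.*

*Proof* Put $s^k=\sum_{i<m}A_ix_i^k-b$, and define the affine map $R(\eta)=\eta-2\beta A_mP_m(A_m^T\eta)$. Set

$$\zeta^k=\lambda^k-\beta A_mx_m^{k+1}\ \text{ if $m$ is first},\qquad \zeta^k=\lambda^k-\beta A_mx_m^k\ \text{ if $m$ is last}.$$

In both orders, $x_1^{k+1},\dots,x_{m-1}^{k+1}$ are the same functions of $y^k=(x_1^k,\dots,x_{m-1}^k,\zeta^k)$. Complete these updates to a Lipschitz map $S:y^k\mapsto y^{k+1}$ by

$$\zeta^{k+1}=\tfrac12\zeta^k+\tfrac12R(\zeta^k-2\beta s^{k+1}). \tag{9}$$

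We show that each order is linearly convergent exactly when $S$ is. All changes of variables below are Lipschitz and take fixed points to fixed points.

If $m$ is first, then

$$\lambda^{k+1}=\zeta^k-\beta s^{k+1},\qquad x_m^{k+2}=P_m\big(A_m^T(\zeta^k-2\beta s^{k+1})\big).$$

These formulas give (9). Conversely, they turn any orbit of $S$ into a run of the method after one step. This proves the claim for that order.

If $m$ is last, put $\eta^k=\lambda^k+\beta A_mx_m^k$. Then

$$\eta^{k+1}=\tfrac12\eta^k+\tfrac12(\zeta^k-2\beta s^{k+1}),\qquad x_m^{k+1}=P_m(A_m^T\eta^{k+1}),\qquad \zeta^{k+1}=R(\eta^{k+1}). \tag{10}$$

Since $R$ is affine, (9) holds whenever $\zeta^k=R(\eta^k)$, and in particular for $k\ge1$. Thus linear convergence of $S$ implies that of the method, by (10).

Conversely, every $y^0$ in the affine space $\mathcal Y=\{y:\zeta\in\operatorname{range}R\}$ comes from a starting point with $\zeta^0=R(\eta^0)$, where $\eta^0$ can be chosen affinely in $\zeta^0$. If the method is linearly convergent, then some power $S^{k_0}$ at least halves the distance to the fixed point $y^*\in\mathcal Y$ on $\mathcal Y$. Projection onto $\mathcal Y$ gives

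$$\|S^{k_0}y-y^*\|\le\tfrac12\|y-y^*\|+C'\operatorname{dist}(y,\mathcal Y)\qquad\text{for all }y.$$

By (9), each application of $S$ halves the distance to $\mathcal Y$. Hence $S$ is linearly convergent. □

**Lemma 3.2** *For each order $\sigma$, the set of $\beta$ for which $(\sigma,\beta)$ is linearly convergent is open.*

*Proof* The optimality condition of a subproblem with penalty $\beta'$ is the one with penalty $\beta$, with the argument of $P_i$ changed by $(\beta-\beta')A_i^Tr$. Here $r$ is the constraint residual after that subproblem, so $r=O(\|w-w^*\|)$. The multiplier update changes by a term of the same size. Thus, for fixed $k$,

$$\|T_{\sigma,\beta'}^kw-T_{\sigma,\beta}^kw\|=O(|\beta'-\beta|)\,\|w-w^*\|.$$

Choose $k$ with $C\rho^k\le1/4$. For $\beta'$ near $\beta$, the map $T_{\sigma,\beta'}^k$ at least halves every distance to $w^*$. □

We can now state the main result.

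**Theorem 3.4** *Let $m\ge3$, let $Q\subseteq\{1,\dots,m\}$, and let $\mathcal I\subset(0,\infty)$ be a compact interval. For each order $\sigma$, let $F_\sigma\subseteq\mathcal I$. The following statements are equivalent.*

(a) *There is a model (1), of some finite dimensions and with $\theta_i$ quadratic for $i\in Q$, such that for $\beta\in\mathcal I$ the pair $(\sigma,\beta)$ is linearly convergent exactly when $\beta\notin F_\sigma$.*

(b) *The sets $F_\sigma$ are closed and coincide for $Q$-equivalent orders. If $Q=\{1,\dots,m\}$, they also coincide for dihedrally equivalent orders, and each is a finite union of intervals and points.*

*If (b) holds, the model can be chosen with a unique KKT point and with every $\theta_i$ strongly convex, infinitely differentiable and with Lipschitz gradient. It can further be arranged that, for every $\beta\in F_\sigma$, the iterates fail to converge from a nonempty open set of starting points.*

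*Proof that (a) implies (b)* Closedness is Lemma 3.2, and $Q$-invariance is Theorem 3.3. If all functions are quadratic, then $T_{\sigma,\beta}$ is affine, and (6) means that its linear part is stable. Theorem 3.1 gives dihedral invariance. The linear part is rational in $\beta$, so $F_\sigma$ is semialgebraic and has finitely many components. □

The converse is proved in Section 4. For the question raised by (4), the theorem gives the following answer.

**Corollary 3.1** *Let $m=3$. If $\theta_3$ is quadratic, or if $\theta_1$ and $\theta_2$ both are, then the orders $(1,2,3)$ and $(3,1,2)$ are linearly convergent for the same penalties. If only $\theta_1$, or only $\theta_2$, is required to be quadratic, their sets of bad penalties in $\mathcal I$ can be any two closed subsets of $\mathcal I$.*

## 4 Examples

We first construct a quadratic model that touches the boundary of stability for one dihedral class and one penalty. We then let its curvatures vary slightly with the sizes of the blocks. The relative sizes of the blocks in the undamped oscillation depend on the order, which lets us separate orders that have the same spectrum.

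Let $\iota=(1,\dots,m)$, and let $\mathcal D$ be its dihedral class.

### 4.1 A quadratic example

Identify $\mathbb R^4$ with $\mathbb C^2$ and write $x_j=(p_j,t_j)$, with $j$ taken modulo $m$. A star on a vector or matrix now denotes its conjugate transpose. For $0<\varphi<\pi/m$ and $\varepsilon>0$, define a Hermitian matrix $G$ by

$$x^*Gx=\sum_{j=1}^m\Big(2\cos\varphi\,|p_j|^2-2\operatorname{Re}\big(e^{\mathrm i\varphi}\bar p_jp_{j+1}\big)+\varepsilon^2|p_j-t_j|^2\Big). \tag{11}$$

The first two terms form a circulant with eigenvalues $2\cos\varphi-2\cos(\varphi+2\pi k/m)$, $0\le k<m$. These are positive except for $k=0$. Thus $G\succeq0$, and its kernel is spanned by the all-ones vector. Choose $A$ of full row rank with $A^*A=G$, and let $b=0$. Every $A_j$ has full column rank.

All objectives $\theta=\sum_j\theta_j$ below are strongly convex and satisfy $\nabla\theta(0)=0$, so the origin is the only KKT point. After division of the multiplier by $\beta$, one step reads

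$$\beta^{-1}\nabla\theta(x^+)=A^*\lambda^++U_\sigma(x^+-x),\qquad\lambda^+=\lambda-Ax^+. \tag{12}$$

For $\theta_j=\frac12x_j^*H_jx_j$, this is a complex-linear map $M_\sigma$. Put $d=1-1/z$, $\kappa=1-d^2$ and

$$Z_\sigma(d)=D+\frac d\beta\operatorname{diag}(H_j)+L_\sigma+\kappa U_\sigma. \tag{13}$$

Eliminating $\lambda$ shows that $\det(zI-M_\sigma)$ is a nonzero constant times $z^{4m-1}\det Z_\sigma(d)/d$. The $x$-part of an eigenvector for $z\neq 0,1$ lies in $\ker Z_\sigma(d)$. Note that $|z|\ge1$ means $|1-d|\le1$.

**Lemma 4.1** *Let $\Lambda>1$. There are $\varphi$, $\varepsilon$ and a positive diagonal matrix $H$ such that the following hold when all $H_j=H$.*

(i) *For $\beta\in[1/\Lambda,\Lambda]$, the matrix $M_\sigma$ is stable unless $\sigma\in\mathcal D$ and $\beta=1$. In that case it has one simple eigenvalue on the unit circle, and its other eigenvalues lie inside.*

(ii) *The corresponding eigenvector has all $p_j\ne0$. There is a nonreal number $\tau$ such that $t_j=\tau p_j$ for the rotations of $\iota$, and $t_j=\bar\tau p_j$ for their reversals.*

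(iii) *Let $\psi(\beta;H_1,\dots,H_m)$ be minus the logarithm of the spectral radius common to the orders in $\mathcal D$. It is smooth near $(1;H,\dots,H)$. At that point $\psi=\psi_\beta=0$ and $\psi_{\beta\beta}>0$, and $\psi$ has a positive derivative in the direction that adds $\operatorname{diag}(1,0)$ to every $H_j$.*

*Proof* Take $H=\varepsilon\operatorname{diag}(a,1/a_0)$, with $a,a_0>0$ to be chosen. Put $a_1=a/\beta$ and $a_2=a_0\beta$.

*Step 1: factorization.* Let $h_j=1$ if $j$ precedes $j+1$ in $\sigma$, and $h_j=0$ otherwise. Then $h=\sum_jh_j$ lies in $\{1,\dots,m-1\}$. We have $h=m-1$ exactly for the rotations of $\iota$, and $h=1$ exactly for their reversals.

The entries of $Z_\sigma(d)$ in the positions $(p_j,p_{j+1})$ and $(p_{j+1},p_j)$ are $-e^{\mathrm i\varphi}\kappa^{h_j}$ and $-e^{-\mathrm i\varphi}\kappa^{1-h_j}$. For $\kappa\ne0$, choose $\omega$ with $\omega^m=\kappa$. Rescale the blocks so that the ratio of the scales of $j+1$ and $j$ is $\omega^{h-mh_j}$. This is consistent around the cycle, and it makes the matrix block circulant. Hence $\det Z_\sigma(d)=(\varepsilon/a_2)^m\prod_{k=0}^{m-1}\Phi_k$, where

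$$\Phi_k=(d+\varepsilon a_2)\Big(2\cos\varphi+\varepsilon a_1d-r_k-\frac\kappa{r_k}\Big)+\varepsilon^2d,\qquad r_k=e^{\mathrm i(\varphi+2\pi k/m)}\omega^h. \tag{14}$$

The product is a polynomial in $d$ whose coefficients are continuous in the parameters, including at $\varphi=\varepsilon=0$. Near $d=0$ we use the branch of $\omega$ close to $1$.

*Step 2: localization of the roots.* Let $\varphi=\varepsilon=0$, and suppose that $|1-d|\le1$ and $d\ne0,1$. If $\Phi_k=0$, then $r_k=1\pm d$. Since $r_k^m=\kappa^h$, this gives

$$(1\pm d)^{m-h}=(1\mp d)^h,$$

which is impossible because $|1+d|>1\ge|1-d|$. At $d=1$ the product equals $2^m$. At $d=0$, the factor $\Phi_0$ has a triple zero, and every other factor has a simple zero.

Fix a sufficiently small $\varphi>0$. By Rouché's theorem, for small $\varepsilon$ the product has exactly $m+2$ zeros in a fixed neighborhood of the disc $|1-d|\le1$. This is uniform for $(a_1,a_2)$ in compact subsets of $(0,\infty)^2$.

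To find these zeros, put $d=\varepsilon s$. For $k\ne0$, the function $\Phi_k/\varepsilon$ tends to a positive multiple of $s+a_2$. This accounts for $m-1$ zeros with $\operatorname{Re}s<0$, which give eigenvalues inside the unit circle. The zero $d=0$ of $\Phi_0$ cancels in the characteristic polynomial. Finally, $\Phi_0/(\varepsilon^3s)$ extends analytically to $\varepsilon=0$, where it equals

$$(s+a_2)(\mu s+a_1)+1,\qquad\mu=\cos\varphi+\mathrm i\gamma,\quad\gamma=(2h/m-1)\sin\varphi. \tag{15}$$

Its two roots account for the remaining zeros.

*Step 3: the limiting quadratic.* A number $s=\mathrm iy$ with $y$ real is a root of (15) exactly when

$$\gamma y=a_1+a_2\cos\varphi,\qquad(a_2^2+y^2)\cos\varphi=1.$$

Such a root exists exactly when

$$\Xi:=\cos\varphi\,\Big(a_2^2+\frac{(a_1+a_2\cos\varphi)^2}{\gamma^2}\Big)=1, \tag{16}$$

where $\Xi=\infty$ if $\gamma=0$. If $\Xi>1$, both roots have negative real part. Indeed, multiply $a_1$ and $a_2$ by a factor increasing to infinity. No root crosses the imaginary axis, and the roots become asymptotic to $-a_2$ and $-a_1/\mu$.

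The number $|\gamma|$ is largest exactly for $\sigma\in\mathcal D$. For these orders and $a=a_0$, we have $\Xi=a_0^2(C_1\beta^2+C_2+C_3\beta^{-2})$ with positive constants $C_i$. This function has a unique minimizer $\beta_0$, which is nondegenerate. Choose $a_0$ so that the minimum is $1$. Then $\Xi>1$ for every other pair $(\sigma,\beta)$.

Consider $h=m-1$ and $(\beta,a)=(\beta_0,a_0)$. One root is $s=\mathrm iy$ with $\gamma y>0$. The other is $(1+a_1a_2)/(\mathrm iy\mu)$, which has negative real part. For the imaginary root,

$$\frac{\partial s}{\partial a_1}=-\frac1{\mu-(s+a_2)^{-2}}.$$

Here $|s+a_2|^{-2}=\cos\varphi$, and $s+a_2$ is not real. The denominator therefore has positive real part, so $\partial_a\operatorname{Re}s<0$. Consequently, the equation $\operatorname{Re}s=0$ defines a graph $a=\bar a(\beta)$ near $\beta_0$. On this graph $\Xi=1$. Since $\Xi_a>0$, $\Xi_\beta=0$ and $\Xi_{\beta\beta}>0$ at $(\beta_0,a_0)$, the function $\bar a$ has a nondegenerate maximum at $\beta_0$.

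*Step 4: positive $\varepsilon$.* The imaginary root continues smoothly in $(\beta,a,\varepsilon)$, and its eigenvalue satisfies

$$|z|^{-2}=1+2\varepsilon\big(-\operatorname{Re}s+\varepsilon|s|^2/2\big).$$

For small $\varepsilon$, the bracket vanishes on a graph $a=\bar a_\varepsilon(\beta)$ that is $C^2$-close to $\bar a$, and it has a positive derivative in $a$. The function $\bar a_\varepsilon$ has a unique, nondegenerate maximum at a point $\beta_\varepsilon$ near $\beta_0$. Choose $a=\bar a_\varepsilon(\beta_\varepsilon)$. Near $\beta_0$, the bracket is then positive except for a nondegenerate zero minimum at $\beta_\varepsilon$.

For $h=1$, the roots of $\Phi_0$ are the complex conjugates of those for $h=m-1$. For the remaining orders, and the remaining $\beta\in[\beta_0/(2\Lambda),2\Lambda\beta_0]$, stability follows from Step 3 and compactness. Dividing $H$ by $\beta_\varepsilon$ gives (i) and (iii).

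The null vector belonging to $\Phi_0$ has the nonzero scales of Step 1 as its $p$-components. Its $t$-components are $t_j=a_2p_j/(a_2+s)$. Since $s$ is not real, (ii) follows. □

### 4.2 A convergence criterion

A *wave* of a map $T:\mathbb C^n\to\mathbb C^n$ is a point $w\ne0$ with $Tw=e^{\mathrm i\vartheta}w$ for some real $\vartheta$.

**Lemma 4.2** *Let $M$ have one simple eigenvalue $z$ on the unit circle and all its other eigenvalues inside. There is $\delta_0>0$ with the following property. Suppose that $T$ commutes with multiplication by unimodular scalars, and that $T-M$ has Lipschitz constant at most $\delta_0$. Suppose also that, for some stable matrix $M_\infty$, the map $T-M_\infty$ is bounded and vanishes near $0$. Then:*

(i) *If $T$ has no wave, it is linearly convergent to $0$.*

(ii) *If $T$ has a wave, the orbits from a nonempty open set stay away from $0$.*

*Proof* Choose coordinates $w=(\xi,y)$, with $\xi\in\mathbb C$, and a norm on $y$ such that $Mw=(z\xi,M'y)$ and $\|M'\|\le\rho<1$. Use the norm $\max\{|\xi|,\|y\|\}$, and take $\delta_0<(1-\rho)/2$.

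Call a pair of points *horizontal* if their difference satisfies $\|\Delta y\|\le|\Delta\xi|$. For such a pair, the difference of the images satisfies

$$|\Delta\xi^+|\ge(1-\delta_0)|\Delta\xi|\ge(\rho+\delta_0)|\Delta\xi|\ge\|\Delta y^+\|,$$

so the images are horizontal. For any other pair, $\|\Delta y^+\|\le(\rho+\delta_0)\|\Delta y\|$.

Suppose that $(0,w)$ and $(w,w')$ are horizontal, and that $\xi(w)$ and $\xi(w')$ lie on one ray from $0$. Then

$$|\xi(w)|<|\xi(w')|\quad\Longrightarrow\quad|\xi(Tw)|<|\xi(Tw')|. \tag{17}$$

Indeed, $\xi(Tw)$ and the nonzero increment $\xi(Tw')-\xi(Tw)$ both lie within the angle $\arcsin\delta_0<\pi/4$ of that ray multiplied by $z$.

Let $\mathcal A$ be the union of all bounded two-sided orbits. In a norm $\|\cdot\|_\circ$ adapted to $M_\infty$, we have $\|Tw\|_\circ\le\rho'\|w\|_\circ+C$ with $\rho'<1$. Thus all forward orbits are bounded, and $\mathcal A$ is compact and contains their limit points. Moreover, $0\in\mathcal A=T\mathcal A$, and $\mathcal A$ is invariant under unimodular scalars.

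Every pair in $\mathcal A$ is horizontal. Otherwise none of its predecessors would be horizontal, and their differences would grow geometrically in backward time.

To prove (i), let $w'\in\mathcal A$ maximize $|\xi|$, and write $w'=Tw$ with $w\in\mathcal A$. If $|\xi(w)|<|\xi(w')|$, we align the two points by a unimodular scalar. Then (17) gives $|\xi(Tw')|>|\xi(w')|$, a contradiction. Hence $|\xi(w)|=|\xi(w')|$, and horizontality forces $w'=e^{\mathrm i\vartheta}w$. As there is no wave, $w=0$. It follows that $\mathcal A=\{0\}$, so all orbits tend to $0$.

The map $T$ reduces $\|\cdot\|_\circ$ by a fixed factor inside a small ball and outside a large ball. By continuity and compactness, all points between these balls enter the small one within a bounded number of steps. This gives (6).

To prove (ii), let $\hat w$ be a wave. Then $\hat w\in\mathcal A$, so $\xi(\hat w)\ne0$. Consider the points that satisfy $|\xi|>|\xi(\hat w)|$ and form a horizontal pair with every $e^{\mathrm i\vartheta}\hat w$. This set has nonempty interior. It is mapped into itself, by (17) and the preservation of horizontality. □

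### 4.3 A smooth example

**Lemma 4.3** *Let $Q\ne\{1,\dots,m\}$ and $\Lambda\ge2$. There is a nondegenerate compact interval $\mathcal J'\subset[1/2,2]$ with the following property. For every closed $F\subseteq\mathcal J'$, there is a model with a unique KKT point whose functions are smooth and strongly convex, have Lipschitz gradients, and are quadratic for $i\in Q$. For $\beta\in[1/\Lambda,\Lambda]$, it satisfies:*

(i) *If $\sigma$ is $Q$-equivalent to $\iota$ and $\beta\in F$, the iterates fail to converge from a nonempty open set.*

(ii) *Every other pair $(\sigma,\beta)$ is linearly convergent.*

*Proof* We perturb the model of Lemma 4.1.

*Step 1: variable curvatures.* Fix $j_0\notin Q$ and a small $\eta>0$. Define the forms

$$q_0=|p_{j_0}|^2,\qquad q_1=x_{j_0}^*Hx_{j_0},\qquad q_2=|p_{j_0}+\mathrm i\eta t_{j_0}|^2.$$

Let $q_3,\dots,q_N$ be the forms $|p_j|^2$ for the remaining $j\notin Q$, if there are any. For small $g\in\mathbb R^{N+1}$, add $\frac12\sum_\nu g_\nu q_\nu$ to the objective. Write $\psi(\beta,g)$ for the resulting value of $\psi$, and $\psi_\nu=\partial\psi/\partial g_\nu$.

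Cyclic relabeling of the blocks preserves (11). By Theorem 3.1, $\psi$ is therefore invariant under cyclic shifts of $(H_1,\dots,H_m)$. At $g=0$, changing one $H_j$ thus has $1/m$ times the first-order effect of making that change in all of them. Also, $\psi$ depends only on the ratios $H_j/\beta$, so

$$\psi_1(\beta,0)=-\frac{\beta}{m}\,\psi_\beta(\beta,0).$$

Lemma 4.1(iii) now gives, at $(1,0)$,

$$\psi_\nu>0\quad(\nu\ne1),\qquad\psi_1=0,\qquad\partial_\beta\psi_1\ne0. \tag{18}$$

For $\nu=2$ we have used that $\eta$ is small.

*Step 2: distinguishing the orders.* For $\sigma\in\mathcal D$, let $v_\sigma(\beta,g)$ be the $x$-part of the dominant eigenvector. The functions

$$o_\nu^\sigma(\beta,g)=\log\frac{q_\nu(v_\sigma)}{q_0(v_\sigma)}$$

are smooth near $(1,0)$. Put $\bar o_\nu=o_\nu^\iota(1,0)$.

Suppose that $\sigma=(k+1,\dots,m,1,\dots,k)$. By Lemma 3.1(i), $v_\sigma$ is obtained from $v_\iota$ by multiplying the blocks $k+1,\dots,m$ by $\kappa$. At $(1,0)$ we have $|\kappa|=|1+d|>1$. This order is $Q$-equivalent to $\iota$ exactly when all blocks outside $Q$ lie in the same one of the two segments. If instead $\sigma$ is the reversal of a rotation, then $o_2^\sigma(1,0)\ne\bar o_2$, because $|1+\mathrm i\eta\bar\tau|\ne|1+\mathrm i\eta\tau|$. We have proved two facts.

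- If $\sigma$ is $Q$-equivalent to $\iota$, then $o_\nu^\sigma=o_\nu^\iota$ identically for all $\nu$.
- For every other $\sigma\in\mathcal D$, we have $o_\nu^\sigma(1,0)\ne\bar o_\nu$ for some $\nu\ge2$.

*Step 3: the objective and its waves.* We take

$$\theta(x)=\frac12\sum_jx_j^*Hx_j+\frac12\sum_{\nu=0}^N\int_0^{q_\nu(x)}f_\nu(\log r)\,dr. \tag{19}$$

Each $f_\nu$ will be smooth, equal to a single constant outside a compact set, and of size $O(\delta)$ in $C^1(\mathbb R)$, where $\delta>0$ is small. The function (19) is then smooth and separable, and its blocks in $Q$ are quadratic. Since $\|\nabla q_\nu\|^2\le Cq_\nu$, the second sum has Hessian $O(\delta)$ everywhere. Thus $\theta$ is strongly convex with Lipschitz gradient.

The gradient at $x$ is that of the quadratic model with $g_\nu=f_\nu(\log q_\nu(x))$. These numbers are unchanged when $x$ is multiplied by a unimodular scalar. By (12), a wave is therefore the same as an eigenvector of that quadratic model with a unimodular eigenvalue. For $\sigma\in\mathcal D$ and $\beta$ near $1$, a wave exists exactly when

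$$\psi(\beta,g)=0,\qquad g_\nu=f_\nu\big(u+o_\nu^\sigma(\beta,g)\big)\quad(0\le\nu\le N) \tag{20}$$

has a solution with $u\in\mathbb R$ and $g$ small. Here $u=\log q_0(x)$.

Let $\chi(y)=\exp(-1/(1-y^4))$ for $|y|<1$, and $\chi(y)=0$ otherwise. This function has its unique maximum at $0$, and $\chi'(0)=\chi''(0)=0$. Put $\chi_1(y)=y\chi(y)$ and $\chi_\nu=\chi$ for $\nu\ge2$, and define

$$f_\nu(y)=-\delta\chi_\nu(y-\bar o_\nu)\qquad(\nu\ge1).$$

It remains to choose $f_0$.

*Step 4: reduction to one equation.* Omit the equation with $\nu=0$ from (20). At $\delta=0$ and $(\beta,g)=(1,0)$, the remaining system has an invertible Jacobian in $g$, because $\psi_0>0$. The system does not depend on $u$ for large $|u|$, so the implicit function theorem applies uniformly in $u$.

Hence there is a compact interval $\mathcal J\subset[1/2,2]$, with $1$ in its interior, such that for $\beta\in\mathcal J$ and small $\delta$ the system has a unique solution in a fixed small ball. This solution is smooth in $(u,\beta,\delta)$. Denote its component $g_0$ by $\Gamma_\sigma(u,\beta)$. Then

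$$T_{\sigma,\beta}\text{ has a wave}\quad\Longleftrightarrow\quad f_0(u)=\Gamma_\sigma(u,\beta)\text{ for some }u. \tag{21}$$

At $\delta=0$, the solution is $g^0(\beta)=(\Gamma^0(\beta),0,\dots,0)$. By Lemma 4.1(iii), $\Gamma^0(1)=(\Gamma^0)'(1)=0$ and $(\Gamma^0)''(1)<0$. Shrink $\mathcal J$ so that $(\Gamma^0)''<0$ on it. Differentiation in $\delta$ gives, uniformly in $C^2$,

$$\Gamma_\sigma(u,\beta)=\Gamma^0(\beta)+\delta\sum_{\nu\ge1}c_\nu(\beta)\,\chi_\nu\big(u+o_\nu^\sigma(\beta,g^0(\beta))-\bar o_\nu\big)+O(\delta^2), \tag{22}$$

where $c_\nu(\beta)=(\psi_\nu/\psi_0)(\beta,g^0(\beta))$. By (18),

$$c_1(1)=0,\qquad c_1'(1)\ne0,\qquad c_\nu(1)>0\quad(\nu\ge2).$$

For small $\delta$, the function $\Gamma_\sigma(u,\cdot)$ is uniformly strongly concave on $\mathcal J$, and its maximizer is $1+O(\delta)$. Its maximum $\hat\Gamma_\sigma(u)$ is smooth, is $O(\delta)$ in $C^1$, and vanishes for large $|u|$. Moreover,

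$$\hat\Gamma_\sigma(u)=\delta\sum_{\nu\ge2}c_\nu(1)\,\chi\big(u+o_\nu^\sigma(1,0)-\bar o_\nu\big)+O(\delta^2).$$

If $\sigma$ is $Q$-equivalent to $\iota$, then $\Gamma_\sigma=\Gamma_\iota$ by Step 2. For every other $\sigma\in\mathcal D$, the last sum at $u=0$ is strictly smaller than it is for $\iota$. Hence there are $u_0,C_0>0$, independent of small $\delta$, such that these other orders satisfy

$$\hat\Gamma_\sigma(u)<\hat\Gamma_\iota(u)\quad(|u|\le u_0),\qquad\hat\Gamma_\sigma(u)<\hat\Gamma_\iota(u)+C_0\delta\quad(u\in\mathbb R). \tag{23}$$

Let $\hat\beta(u)$ be the maximizer of $\Gamma_\iota(u,\cdot)$. By (22) and $\chi'(0)=\chi''(0)=0$,

$$\partial_u\partial_\beta\Gamma_\iota\big(0,\hat\beta(0)\big)=\delta c_1'(1)\chi(0)+O(\delta^2)\ne0.$$

Thus $\hat\beta'(0)\ne0$, and $\mathcal J':=\hat\beta([-u_0/2,u_0/2])$ is a nondegenerate interval.

*Step 5: prescribing the penalties.* Given a closed set $F\subseteq\mathcal J'$, choose a smooth $\Upsilon\ge0$ that equals $C_0$ for $|u|\ge u_0$ and has the zero set

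$$\{u:|u|\le u_0/2,\ \hat\beta(u)\in F\}.$$

Its $C^1$ norm can be bounded independently of $\delta$ and $F$. To do so, start with a fixed function vanishing exactly on $[-u_0/2,u_0/2]$. Add a sufficiently small smooth nonnegative function, supported in $[-u_0,u_0]$, that has the required zeros in the smaller interval.

Put $f_0=\hat\Gamma_\iota+\delta\Upsilon$. If $\sigma$ is $Q$-equivalent to $\iota$, the equality in (21) holds exactly when $\Upsilon(u)=0$ and $\beta=\hat\beta(u)$. A wave therefore exists exactly for $\beta\in F$. For the other orders in $\mathcal D$, (23) excludes waves for all $\beta\in\mathcal J$.

*Step 6: convergence.* By (12), a change of $\beta^{-1}\nabla\theta$ with a small Lipschitz constant changes the iteration by a map with a proportionally small Lipschitz constant. A bounded change gives a bounded change. Choose first $\mathcal J$ and then $\delta$ small enough that, for $\sigma\in\mathcal D$ and $\beta\in\mathcal J$, the iteration is within the tolerance of Lemma 4.2 around the matrix $M_\sigma$ at $(1,0)$.

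Let $M_\infty$ be the iteration matrix of the quadratic model with $g=(C_0\delta,0,\dots,0)$. It is stable, since $\psi(\beta,0)\ge0$ and $\psi_0>0$. The gradient of that model differs from the gradient of (19) by a bounded map that vanishes near $0$. Hence Lemma 4.2 applies, and Step 5 gives the assertions for these pairs. In (i) we also use that any limit of the iterates must be the KKT point $0$.

The remaining pairs with $\beta\in[1/\Lambda,\Lambda]$ lie in a compact set on which the matrices of Lemma 4.1 are stable. For sufficiently small $\delta$, their iterations are contractions in suitable norms. None of the restrictions on $\delta$ depends on $F$. □

### 4.4 Completion of the proof of Theorem 3.4

Assume (b), and put $\Lambda=2\max\mathcal I/\min\mathcal I$.

Suppose first that $Q\ne\{1,\dots,m\}$. Take one $Q$-equivalence class, and relabel the blocks so that it contains $\iota$. Cover $\mathcal I$ by finitely many intervals $c\mathcal J'$, each meeting $\mathcal I$. For each of them, $\mathcal I/c\subseteq[1/\Lambda,\Lambda]$. Apply Lemma 4.3 to $F=(F_\iota/c)\cap\mathcal J'$, and multiply the objective by $c$.

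For penalties in $\mathcal I$, the resulting model fails exactly for the chosen class and for $\beta\in F_\iota\cap c\mathcal J'$. The direct sum over all these intervals and all classes has the required properties.

Suppose next that $Q=\{1,\dots,m\}$. In Lemma 4.1, subtract a small nonnegative multiple of $\operatorname{diag}(1,0)$ from every $H_j$. By part (iii), the orders in $\mathcal D$ then fail to be stable on exactly one closed interval of penalties in $[1/\Lambda,\Lambda]$. This interval shrinks continuously to $\{1\}$ as the multiple tends to zero. All other pairs in that range remain stable.

The ratio of the endpoints can thus be any number in $[1,1+\epsilon_0]$, for some $\epsilon_0>0$. On the interval there is an eigenvalue $z\ne1$ with $|z|\ge1$, so the iterates fail to converge outside a proper subspace. Every $F_\sigma$ is a finite union of intervals, possibly single points, with such ratios. Scaling, relabeling and taking direct sums give the required model. If all $F_\sigma$ are empty, take $A=I$ and $\theta_i=\frac12\|x_i\|^2$. □

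**Remark 4.1** The examples are strongly convex, so they satisfy the sub-strong monotonicity assumption of [1]. Their bad penalties lie outside the small range required there, so they do not contradict its convergence theorem. They show that a conclusion about (4) cannot be transferred to the order $(1,2,3)$ on the strength of the cyclic rewriting alone.

**Remark 4.2** The dimensions of the examples depend on the prescribed data, and the small parameters are not given numerically. Theorem 3.4 makes no assertion about penalties outside $\mathcal I$. It also leaves open which patterns occur within a narrower class of models, such as linear programs.

## References

1. Sun, H, Wang, J, Deng, T: On the global and linear convergence of direct extension of ADMM for 3-block separable convex minimization models. J. Inequal. Appl. **2016**, 227 (2016)
2. Glowinski, R, Marrocco, A: Sur l'approximation, par éléments finis d'ordre un, et la résolution, par pénalisation-dualité, d'une classe de problèmes de Dirichlet non linéaires. RAIRO Anal. Numér. **9**, 41–76 (1975)
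3. Gabay, D, Mercier, B: A dual algorithm for the solution of nonlinear variational problems via finite element approximation. Comput. Math. Appl. **2**, 17–40 (1976)
4. Chen, CH, He, BS, Ye, YY, Yuan, XM: The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. Math. Program. **155**, 57–79 (2016)
5. Xu, K, Wang, X: AI-assisted discovery and construction of a counterexample to the convergence of three-block ADMM with the identity matrix as its third constraint block (2026). arXiv:2608.14396
6. Han, DR, Yuan, XM: A note on the alternating direction method of multipliers. J. Optim. Theory Appl. **155**, 227–238 (2012)
7. Cai, XJ, Han, DR, Yuan, XM: On the convergence of the direct extension of ADMM for three-block separable convex minimization models with one strongly convex function. Comput. Optim. Appl. **66**, 39–73 (2017)
8. Li, M, Sun, DF, Toh, KC: A convergent 3-block semi-proximal ADMM for convex minimization problems with one strongly convex block. Asia-Pac. J. Oper. Res. **32**, 1550024 (2015)
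9. Tao, M, Yuan, XM: Convergence analysis of the direct extension of ADMM for multiple-block separable convex minimization (2016). arXiv:1609.07221
10. Lin, TY, Ma, SQ, Zhang, SZ: Global convergence of unmodified 3-block ADMM for a class of convex minimization problems (2015). arXiv:1505.04252
11. Yan, M, Yin, W: Self equivalence of the alternating direction method of multipliers (2014). arXiv:1407.7400
12. Bauschke, HH, Moursi, WM: On the order of the operators in the Douglas–Rachford algorithm. Optim. Lett. **10**, 447–455 (2016)
13. Sun, R, Luo, ZQ, Ye, Y: On the efficiency of random permutation for ADMM and coordinate descent. Math. Oper. Res. **45**, 233–271 (2020)
14. Young, D: Iterative methods for solving partial difference equations of elliptic type. Trans. Am. Math. Soc. **76**, 92–111 (1954)
15. Khalil, HK: Nonlinear Systems, 3rd edn. Prentice Hall, Upper Saddle River (2002)
16. Temam, R: Infinite-Dimensional Dynamical Systems in Mechanics and Physics, 2nd edn. Springer, New York (1997)
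17. Goujaud, B, Taylor, A, Dieuleveut, A: Provable non-accelerations of the heavy-ball method (2023). arXiv:2307.11291
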